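\documentclass[preprint,a4paper,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\uv}{\bm{v}}
\newcommand{\ua}{\bm{a}}
\newcommand{\ux}{\bm{x}}
\newcommand{\uy}{\bm{y}}
\newcommand{\uz}{\bm{z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Worst-Case Efficiency of Dominant Strategy Mechanisms with Few
Continuous Bids for Allocation of a Divisible Good}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A social planner must divide a good among $n$ agents with quasi-linear
utilities and arbitrary private concave valuations. Each agent submits, once,
$d$ real numbers that depend continuously on her valuation. One number is known
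to suffice for efficiency at Nash equilibrium. We determine what can be
guaranteed in dominant strategies. With scalar bids, the best worst-case
efficiency of a deterministic mechanism is $(1+o(1))n^{-1/3}$. For every fixed
$d$ it is $(1+o(1))(c_d/n)^{1/(2d+1)}$, where $c_d=(4d)^d/(d+1)^{d+1}$. This is
attained with voluntary participation and exact budget balance, one designated
agent receiving the payments. Agents who simply obey instructions can achieve
$\Theta(n^{-1/(3d+1)})$, so incentives change the exponent. For small $\eps$,
efficiency $1-\eps$ takes $\Theta(\eps^{-1}\log n)$ numbers per agent, even if
the planner may randomize over truthful mechanisms. If truthfulness is required
only in expectation and $\ln n\ge\eps^{-1/2}$, lotteries drawn after the bids
reduce this to $\Theta(\eps^{-1/2}\log n)$, the order needed without
incentives. On the worst network, the best deterministic truthful efficiency
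for fixed $d$ is $\Theta(n^{-1/(d+2)})$. The main tool is a structure theorem
that assumes nothing about the form of the allocation or payment rule.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A social planner has one unit of a divisible good to share among $n$ strategic
agents. Each agent has a concave valuation function that nobody else knows. She
cannot transmit the whole function, and sends a short list of real numbers
instead. The planner wants a large sum of valuations and has no use for
revenue. We ask how well the planner can do if each agent must be able to find
her best bid from her own valuation alone. Two examples show why the question
arises and where its difficulty lies.

{\em Example 1.} Users at different sites share a link. At the start of a
billing period, each sends one sealed request to a coordinator, who then fixes
rates and charges. The users know nothing of one another's needs and get no
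chance to revise their requests. Nothing leads them to a Nash equilibrium of
the complete information game. A dominant strategy can be played at once.

{\em Example 2.} A laboratory divides time on an instrument. One group would
get all of its benefit from a few minutes. Another benefits in proportion to
the time it receives. The first group should win a contest for a short slot,
and the second a contest for a long one. A single number ranks the two groups
in only one way.

The Vickrey-Clarke-Groves (VCG) mechanism \citep{Vickrey,Clarke,Groves} is
efficient in dominant strategies, at the price of eliciting entire functions.
The mechanism of \citet{Kelly} uses scalar bids and loses at most a quarter of
the welfare at Nash equilibrium \citep{JT04}. \citet{YangHajek} and
\citet{JT09} removed this loss, also on networks, by running VCG on a
one-parameter family of surrogate valuations.

Our starting point is the work of \citet{TVBS}. They asked for scalar bids,
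efficiency, voluntary participation and a small budget surplus, and adapted the
linear rebates of \citet{Moulin} and \citet{GC} to the surrogate mechanism.
Rebates of this kind were devised to preserve dominant strategies. With scalar
bids, however, the surrogate mechanism does not in general have dominant
strategies, and so \citet{TVBS} worked with Nash equilibrium. This leaves open
how much efficiency would be lost by keeping dominant strategies, and how many
more bids would recover it.

Measuring communication by the dimension of a message space, under a continuity
requirement, is classical \citep{MountReiter}. \citet{Reichelstein},
\citet{GL87} and \citet{RR} studied how incentives interact with such limits,
and \citet{NisanSegal} studied the communication needed for exact and
approximate efficiency. \citet{BNS} treated auctions of one item with few bits,
where dominant strategies come at no extra cost. \citet{Holzman} traded
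communication against efficiency among the equilibria of VCG combinatorial
auctions. In such auctions, truthful and non-truthful protocols are known to
differ in the number of bits they need \citep{AKSW}.

The closest results are those of \citet{DRV}, for many identical items and
decreasing marginal values. They proved a communication lower bound for {\em
exactly} efficient dominant strategy mechanisms, allowing several rounds. They
also gave a dominant strategy mechanism with efficiency $1-\eps$ that makes
$\mathrm{poly}(n,1/\eps)$ value queries. We know of no earlier matching bounds
for approximately efficient mechanisms with concave valuations. An
approximately efficient mechanism need not use VCG payments, and we know of no
characterization of the truthful mechanisms on this domain.

We get around this with a structure theorem (Theorem \ref{thm:structure}).
Suppose that a deterministic truthful mechanism has worst-case efficiency
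$\eta>0$, and that each agent's $d$ bids are continuous in her valuation. Then,
in the limit of large marginal values, she can receive only $d$ different
quantities below $\eta$. This theorem and the argument behind it give our
bounds on deterministic mechanisms and their mixtures. All the results below
concern one round of continuous bids, and the worst case over concave
valuations of every magnitude.
\begin{enumerate}
\item For fixed $d$ and $n\to\infty$, the best efficiency of a deterministic
truthful mechanism is
\[
 (1+o(1))\left(\frac{c_d}{n}\right)^{1/(2d+1)},\qquad
 c_d=\frac{(4d)^d}{(d+1)^{d+1}} .
\]
For scalar bids this is $(1+o(1))n^{-1/3}$. Voluntary participation and exact
budget balance cost nothing asymptotically, if one agent may be designated to
receive the payments (Theorem \ref{thm:fixed-d}).
\item For fixed $\eps$ and $n\to\infty$, deterministic truthful mechanisms
reach efficiency $1-\eps$ with
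$(1+o(1))\ln n/(2\ln\frac{1+\eps}{1-\eps})$ bids per agent, and no fewer. The
order $\eps^{-1}\log n$ is right for all $n\ge2$ and small $\eps$, even for
random mixtures of such mechanisms (Theorem \ref{thm:fixed-eps}).
\item Without incentive constraints, the best efficiency is
$\Theta(n^{-1/(3d+1)})$ (Theorem \ref{thm:obedient}). Thus two bids from
obedient agents do as well, up to a constant factor, as three bids in a
deterministic truthful mechanism.
\item A mechanism that is truthful in expectation reaches efficiency $1-\eps$
with $O(\eps^{-1/2}\log n+\eps^{-1})$ bids. For small $\eps$ and
$\ln n\ge\eps^{-1/2}$, obedient agents need the same order, when lotteries are
drawn after the bids (Theorem \ref{thm:lottery}).
\item For fixed $d$, the best deterministic truthful efficiency on the worst
network is $\Theta(n^{-1/(d+2)})$ (Theorem \ref{thm:network}).
\end{enumerate}

Several tools are borrowed. Our deterministic truthful mechanisms run VCG on a
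restricted set of allocations, as in \citet{Holzman} and \citet{DN}. Balancing
the budget through an excluded agent goes back to \citet{GL79}; see also
\citet{Faltings}. The Borsuk-Ulam theorem is the standard tool for bounding
continuous encodings \citep{DHM}. Cancelling an allocation with a probability
that depends on its divisibility by powers of two is an idea of \citet{DD}, who
used it to obtain a fast algorithm. We use it to make the bids short.

Section \ref{sec:setting} gives the model. Section \ref{sec:structure} proves
the structure theorem, and Section \ref{sec:application} applies it to a single
good. Section \ref{sec:cost} treats obedient agents and lotteries, and Section
\ref{sec:network} treats networks. Section \ref{sec:discussion} returns to
linear rebates and lists what remains open. Three proofs are placed in the
appendices.

\section{The setting}
\label{sec:setting}

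\subsection{Mechanisms with $d$ bids}

There are $n\ge2$ agents. Let $\V$ be the set of continuous, concave,
nondecreasing functions $v:[0,1]\to\R_+$ with $v(0)=0$, equipped with the
supremum norm. We often use the inequality
\begin{equation}
\label{eqn:concave}
 v(a)\ge\min\{a/x,1\}\,v(x),\qquad v\in\V,\ a\in[0,1],\ x\in(0,1].
\end{equation}
Agent $i$ has a valuation $v_i\in\V$. Her utility from quantity $a_i$ and
payment $p_i$ is $v_i(a_i)-p_i$. Unless stated otherwise, the feasible set is
$A=\{\ua\in\R_+^n:\sum_i a_i\le1\}$. The optimal welfare at the profile $\uv$
is $W(\uv)=\max_{\ua\in A}\sum_i v_i(a_i)$.

A {\em $d$-bid mechanism}, $d\ge1$, consists of continuous bidding functions
$\beta_i:\V\to\R^d$ and a rule that assigns an allocation in $A$ and a vector
of payments to each bid profile in $\prod_i\beta_i(\V)$. No regularity is asked
of this rule. We write $\ua(\uv)$ and $\bm p(\uv)$ for the outcome at the bids
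$\beta_i(v_i)$. The {\em efficiency} of the mechanism is the largest $\eta$
such that
\[
 \sum_i v_i(a_i(\uv))\ge\eta\,W(\uv)\qquad\text{for all }\uv\in\V^n .
\]
We consider three properties, each required at all profiles.
\begin{enumerate}
\item[({\bf T})] {\bf Truthfulness}: for every $i$ and $w\in\V$,
\[
 v_i(a_i(\uv))-p_i(\uv)\ge v_i(a_i(w,\uv_{-i}))-p_i(w,\uv_{-i}).
\]
\item[({\bf VP})] {\bf Voluntary participation}: $v_i(a_i(\uv))\ge p_i(\uv)$
for every $i$.
\item[({\bf BB})] {\bf Budget balance}: $\sum_i p_i(\uv)=0$.
\end{enumerate}
Property (T) says that $\beta_i$ is a dominant strategy. Any game with bids in
$\R^d$ and continuous dominant strategies takes this form once the unused bids
are deleted. None of our impossibility results assumes (VP) or (BB).

Some restriction on the bidding functions is unavoidable. Without one, an agent
could interleave the digits of many numbers into a single bid, and $d$ would
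measure nothing. Remark \ref{rmk:robust} gives an alternative to continuity
when $d=1$.

Mechanisms are deterministic unless we say otherwise. We use two kinds of
randomization, and for both we define efficiency by expected welfare. A {\em
universally truthful} $d$-bid mechanism is a truthful $d$-bid mechanism drawn
at random, in such a way that the outcome at each profile is measurable. The
draw may precede the bids and may change the bidding functions. A $d$-bid
mechanism {\em with lotteries} has fixed bidding functions and draws an
allocation in $A$ at random after the bids. It is {\em truthful in expectation}
if (T) holds for expected utilities.

\subsection{Grid mechanisms and budget balance}
\label{subsec:grid}

Fix quantities $q_0<q_1<\dots<q_d$ in $[0,1]$ and a capacity $C\le1$ that
allows every participant to receive $q_0$. In the {\em grid mechanism}, agent
$i$ bids the $d$ numbers $v_i(q_k)-v_i(q_0)$. The planner gives each agent a
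grid point so as to maximize the reported welfare within the capacity. Each
agent makes Clarke's pivotal payment: the largest reported welfare of the
others over the same set of allocations, less their reported welfare at the
chosen one. This is VCG on a fixed set of allocations. It satisfies (T) and
(VP), and its payments are nonnegative.

Write $\hat v$ for the piecewise linear function on $[q_0,q_d]$ that
interpolates $v$ at the grid points.

\begin{lem}
\label{lem:grid}
(a) Let $\Delta$ be the largest gap in the grid. If $y_i\in[q_0,q_d]$ and
$\sum_i y_i+\Delta\le C$, then the welfare of the grid mechanism is at least
$\sum_i\hat v_i(y_i)$.

(b) Let $l>0$ and $u=s^2l$, with $s>1$, be consecutive grid points. If
$\gamma,x\in(0,1]$ and $\gamma x\in[l,u]$, then
\[
 \hat v(\gamma x)\ge\min\left\{\gamma,\
 \frac{2(s\sqrt\gamma-1)}{s^2-1}\right\}v(x).
\]
For $\gamma=1$ the factor equals $2/(1+s)$.
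\end{lem}

\begin{pf}
(a) Suppose that two coordinates of $\uy$ are off the grid. Transferring
quantity between them changes $\sum_i\hat v_i(y_i)$ linearly until one of them
reaches the grid. Make this transfer in a direction that does not lower the
sum, and repeat. At most one coordinate remains off the grid, and we round it
up.

(b) Put $y=\gamma x$ and apply \eqref{eqn:concave} at $l$ and at $u$. If $u<x$,
we get $\hat v(y)\ge\gamma v(x)$. If $u\ge x$, then $\hat v(y)$ is at least
$v(x)$ times
\[
 \frac{u-y}{u-l}\cdot\frac{\gamma l}{y}+\frac{y-l}{u-l}
 =\frac{\gamma lu/y+y-(1+\gamma)l}{u-l}
 \ge\frac{2\sqrt{\gamma lu}-2l}{u-l},
\]
which is the second term of the minimum.\qed
\end{pf}

\begin{rmk}
\label{rmk:sink}
A mechanism with nonnegative payments can be balanced by a random {\em sink}.
Choose an agent uniformly, replace her bid by that of the zero valuation,
charge her nothing, and give her what the others pay. Incentives and (VP) are
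preserved. The average of $W(0,\uv_{-j})$ over $j$ is at least
$(1-1/n)W(\uv)$, so at least a fraction $1-1/n$ of the efficiency is retained.
\end{rmk}

\section{The structure of truthful mechanisms with few bids}
\label{sec:structure}

In this section $A$ may be any compact subset of $[0,1]^n$ that contains the
unit vectors. Continuity of the bids enters only through the following lemma.

\begin{lem}
\label{lem:antipodal}
If $\beta:[0,1]^{d+1}\to\R^d$ is continuous, then there are points $\uz,\uz'$
and a coordinate $k$ with $\beta(\uz)=\beta(\uz')$, $z_k=1$ and $z'_k=0$.
\end{lem}

\begin{pf}
The boundary of the cube is a $d$-sphere with antipodal map
$\uz\mapsto\bm1-\uz$. By the Borsuk-Ulam theorem, a continuous map from a
$d$-sphere to $\R^d$ takes equal values at some antipodal pair. Each boundary
point has a coordinate equal to $0$ or $1$.\qed
\end{pf}

\subsection{Menus}

Fix a truthful $d$-bid mechanism and an agent $i$. Her {\em menu} at $\uv_{-i}$
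is the set of {\em options}
$\{(a_i(w,\uv_{-i}),p_i(w,\uv_{-i})):w\in\V\}$. By (T), she always receives an
option that is best for her. Two valuations with the same bid receive the same
option from every menu. We will show that her choices from menus at very
different price levels can be varied independently, so that each such choice
uses up one dimension of her bid.

Fix $g>0$ and intervals $I_k=[l_k,u_k]\subset[0,1]$, $k=1,\dots,K$, listed from
right to left, with $u_{k+1}+3g\le l_k$. Fix positive numbers $\lambda_k$ and
$H_k$. A menu {\em binds at $I_k$} if it has options $(x,p)$ and $(y,P)$ such
that
\begin{itemize}
\item[(i)] $x\in I_k$, and every option $(a,p')$ with $a\ge u_k+g$ has
$p'\ge p+\lambda_k$;
\item[(ii)] $y\ge u_k+2g$, and every option $(a,p')$ has $p'\ge P-H_k$.
\end{itemize}

\begin{lem}
\label{lem:menus}
Suppose that
\begin{equation}
\label{eqn:levels}
 \lambda_k>1+\frac2g\sum_{j<k}H_j,\qquad k=1,\dots,K.
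\end{equation}
Then there are at most $d$ indices $k$ for which some menu of agent $i$ binds
at $I_k$.
\end{lem}

\begin{pf}
Suppose that there are $d+1$ such indices. Discard the other indices, which
preserves the hypotheses, and let $M_k$ be a menu that binds at $I_k$. Let
$\phi_k$ be a concave, nondecreasing, continuously differentiable function with
$\phi_k(a)=a$ for $a\le u_k+2g$ that is constant for $a\ge u_k+3g$. For
$\uz\in[0,1]^{d+1}$ define
\[
 w_{\uz}(a)=\sqrt a+\frac2g\sum_k z_kH_k\,\phi_k(a).
\]

Suppose that $z_k=1$. If $(a,p')\in M_k$ and $a<u_k+g$, then by (ii)
\[
 w_{\uz}(y)-w_{\uz}(a)\ge 2H_k>P-p' .
\]
So $w_{\uz}$ receives at least $u_k+g$ from $M_k$.

Suppose instead that $z_k=0$. The functions $\phi_j$ with $j>k$ are constant on
$[l_k,1]$, and those with $j<k$ take values in $[0,1]$. If $(a,p')\in M_k$ and
$a\ge u_k+g$, then by (i)
\[
 w_{\uz}(a)-w_{\uz}(x)\le1+\frac2g\sum_{j<k}H_j<\lambda_k\le p'-p .
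\]
So $w_{\uz}$ receives less than $u_k+g$ from $M_k$.

Lemma \ref{lem:antipodal}, applied to $\uz\mapsto\beta_i(w_{\uz})$, now gives
two valuations with the same bid that receive different quantities from one
menu. This is a contradiction.\qed
\end{pf}

Binding menus are easy to find. Call $v$ {\em $s$-steep} if $v(a)-sa$ is
nondecreasing.

\begin{lem}
\label{lem:steep}
Suppose that $v_i$ is $(\lambda_k/g)$-steep and that agent $i$ receives $(x,p)$
at $\uv$, with $x\in I_k$. Suppose that her menu at $\uv_{-i}$ has an option
$(y,P)$ with $y\ge u_k+2g$ and $P-p+v_i(1)\le H_k$. Then this menu binds at
$I_k$.
\end{lem}

\begin{pf}
By (T), each option $(a,p')$ satisfies $p'-p\ge v_i(a)-v_i(x)$. The right side
is at least $\lambda_k$ when $a\ge u_k+g$, which gives (i). It is always at
least $-v_i(1)$, which gives (ii).\qed
\end{pf}

\subsection{Reduction to finitely many quantities}

\begin{thm}
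\label{thm:structure}
Let a deterministic truthful $d$-bid mechanism have efficiency at least
$\eta>0$. Then there are sets $Q_i\subset[0,\eta)$ with $|Q_i|\le d$ that have
the following property. For every $\uv\in\V^n$ there is an $\ua\in A$ with
\begin{equation}
\label{eqn:admissible}
 a_i\in Q_i\cup[\eta,1]\quad\text{for all }i,
\end{equation}
and $\sum_i v_i(a_i)\ge\eta W(\uv)$.
\end{thm}

\begin{pf}
Let $\V_0\subset\V$ consist of the strictly increasing valuations that are
continuously differentiable on $(0,1]$ and have infinite slope at $0$. It is
dense in $\V$: take a Bernstein polynomial and add a small multiple of
$\sqrt a$. Let $Q_i$ be the set of $x<\eta$ for which there are profiles
$\uv^t\in\V_0^n$ such that $a_i(\uv^t)\to x$ and $v_i^t$ is $s_t$-steep, with
$s_t\to\infty$.

Every menu has options whose quantity exceeds any given number below $\eta$.
Indeed, if the valuation $La+\sqrt a$ receives $y$ against $\uv_{-i}$, then
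$Ly+1+\sum_{j\ne i}v_j(1)\ge\eta L$, and we can let $L\to\infty$.

Suppose that $Q_i$ contains points $x_1>\dots>x_{d+1}$. Put
$I_k=[x_k-g,x_k+g]\cap[0,1]$, with $g$ so small that $u_{k+1}+3g\le l_k$ and
$u_1+2g<\eta$. For $k=1,\dots,d+1$ in turn, make the following choices. Take
$\lambda_k$ as in \eqref{eqn:levels}. Since $x_k\in Q_i$, there is a profile at
which $v_i$ is $(\lambda_k/g)$-steep and $a_i\in I_k$. The menu at this profile
has an option with quantity at least $u_k+2g$. Take $H_k$ large enough for
Lemma \ref{lem:steep} to apply. We obtain binding menus at $d+1$ intervals,
contrary to Lemma \ref{lem:menus}. Hence $|Q_i|\le d$.

Now let $\uv\in\V^n$. Choose $w_i^t\in\V_0$ converging to $v_i$, and put
$v_i^t(a)=t^2w_i^t(a)+ta$. Let $\ua\in A$ be a limit point of $\ua(\uv^t)$ as
$t\to\infty$. Each $v_i^t$ is $t$-steep, so \eqref{eqn:admissible} holds.
Dividing the efficiency guarantee at $\uv^t$ by $t^2$ and passing to the limit
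gives $\sum_iv_i(a_i)\ge\eta W(\uv)$.\qed
\end{pf}

We call an allocation in $A$ {\em admissible} if it satisfies
\eqref{eqn:admissible}. Agent $i$ {\em misses} an interval $J\subset[0,\eta)$
if $Q_i\cap J=\emptyset$. No admissible allocation then gives her a quantity in
$J$.

\begin{rmk}
\label{rmk:robust}
The proof evaluates the mechanism only on $\V_0$. So Theorem
\ref{thm:structure}, and every bound deduced from it, also holds for mechanisms
defined only on the smooth valuations of \citet{TVBS}.

For $d=1$, continuity of the bids can be replaced by the assumption that each
agent's quantity is nondecreasing in her own bid. In the proof of Lemma
\ref{lem:menus}, $w_{(1,0)}$ receives more than $w_{(0,1)}$ from one menu and
less from the other, which this assumption forbids.
\end{rmk}

\section{An application to a single divisible good}
\label{sec:application}

\subsection{A fixed number of bids}

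\begin{thm}
\label{thm:fixed-d}
Fix $d\ge1$ and let $c_d=(4d)^d/(d+1)^{d+1}$. As $n\to\infty$, the supremum of
the efficiencies of deterministic truthful $d$-bid mechanisms is
\[
 (1+o(1))\,(c_d/n)^{1/(2d+1)} .
\]
The same holds if (VP) and (BB) are also required.
\end{thm}

\begin{pf}
{\em Construction.} Let $n$ be large, and put
\[
 \eta=(c_d/n)^{1/(2d+1)},\qquad \gamma=\frac d{d+1},\qquad
 s=\frac{2\sqrt\gamma}{\eta}.
\]
Use the grid $q_k=(1-2(d+1)\eta)\,\eta\,s^{2(k-d)}$, $k=0,\dots,d$. Since
$c_d/(4\gamma)^d=1/(d+1)$, we have $nq_0+\gamma=1-2\eta$. Agents $1,\dots,n-1$
take part in the grid mechanism with capacity $1-\eta$. Agent $n$ receives the
quantity $\eta$ and all their payments, whatever she bids. Properties (T), (VP)
and (BB) hold.

Let $\ux$ be an optimal allocation. For $i<n$, let $y_i$ be the point of
$[q_0,q_d]$ nearest to $\gamma x_i$. Then $\sum_{i<n}y_i\le1-2\eta$ and
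$\Delta\le\eta$, so Lemma \ref{lem:grid}(a) applies. If $\gamma x_i<q_0$, then
$\hat v_i(y_i)\ge\gamma v_i(x_i)$. If $\gamma x_i>q_d$, then
$\hat v_i(y_i)\ge q_dv_i(x_i)$. In the remaining case, Lemma
\ref{lem:grid}(b) gives the factor $(1-o(1))2\sqrt\gamma/s$. So
$\hat v_i(y_i)\ge(1-o(1))\eta\,v_i(x_i)$ in all cases. Also
$v_n(\eta)\ge\eta v_n(x_n)$. The efficiency is therefore at least
$(1-o(1))\eta$.

{\em Impossibility.} Let $c>0$. Suppose that, for infinitely many $n$, some
truthful $d$-bid mechanism has efficiency at least $\eta=(c/n)^{1/(2d+1)}$. We
show that $c\le c_d$. Fix $\delta\in(0,1)$ and take the sets $Q_i$ of Theorem
\ref{thm:structure}. Put
\[
 \mu_i=\min(Q_i\cup\{\eta\}),\qquad \gamma=1-\sum_i\mu_i,\qquad
 \rho=\frac{4(1+\delta)(\gamma+\delta)}{\eta^2}.
\]
Admissible allocations exist and satisfy $a_i\ge\mu_i$, so $\gamma\in[0,1]$.
Hence $\rho\to\infty$ and $\rho\le16/\eta^2$. By Markov's inequality, at least
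$\delta n/2$ agents have $\mu_i\le\bar\mu:=(1+\delta)(1-\gamma)/n$. We claim
that, for large $n$,
\begin{equation}
\label{eqn:claim}
 \bar\mu>\eta\rho^{-d}.
\end{equation}

Suppose not. Then each of these agents has a point of $Q_i$ in
$[0,\eta\rho^{-d}]$. She therefore misses one of the $d$ intervals
$(\eta\rho^{-k},\eta\rho^{1-k})$, $k=1,\dots,d$. One such interval
$(l,\rho l)$ is missed by at least $\delta n/(2d)$ of them. Let
\[
 m=\left\lceil\frac{\eta}{2l\sqrt{1+\delta}}\right\rceil .
\]
Since $l\le\eta/\rho$, we have $m\to\infty$. Since
$l\ge\eta\rho^{-d}\ge c/(16^dn)$, we have $m=o(n)$. So we can choose a set $S$
of $m$ agents who miss $(l,\rho l)$ and have $\mu_i\le2/n$. Give them the
valuation $\min\{ma,1\}$, and give the others the zero valuation. Then $W=m$.

An admissible allocation gives $S$ a total of at most
$\gamma+2m/n\le\gamma+\delta$. Outside $(l,\rho l)$ we have
$\min\{ma,1\}\le ml+a/(\rho l)$. Summing over $S$ and dividing by $W$, we
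deduce from Theorem \ref{thm:structure} that
\[
 \eta\le ml+\frac{\gamma+\delta}{\rho\,ml}
 =(1+o(1))\frac{\eta}{\sqrt{1+\delta}} .
\]
This is false for large $n$, which proves \eqref{eqn:claim}.

Rearranging \eqref{eqn:claim} and using the inequality of arithmetic and
geometric means, we get
\[
 c=n\eta^{2d+1}<4^d(1+\delta)^{d+1}(1-\gamma)(\gamma+\delta)^d
 \le(1+\delta)^{2d+2}c_d .
\]
Let $\delta\to0$.\qed
\end{pf}

Since $c_1=1$, the optimum for scalar bids is $(1+o(1))n^{-1/3}$. The mechanism
that attains it is simple. About half of the good is shared equally and free of
charge. The rest is cut into about $n^{1/3}/2$ equal lots, which are sold, at
most one to an agent, at the highest losing bid.

\subsection{A fixed efficiency target}

Let $D(n,\eps)$ be the least $d$ for which some deterministic truthful $d$-bid
mechanism has efficiency at least $1-\eps$.

\begin{thm}
\label{thm:fixed-eps}
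(a) For fixed $\eps\in(0,1)$, as $n\to\infty$,
\[
 D(n,\eps)=(1+o(1))\,\frac{\ln n}{2\ln\frac{1+\eps}{1-\eps}} .
\]
(b) For all $n\ge2$ and $\eps\in(0,1)$, we have
$D(n,\eps)\le\lceil\ln(n+1)/\ln(1+\eps/2)\rceil$.

(c) For all $n\ge2$ and $0<\eps\le1/150$, a universally truthful $d$-bid
mechanism with efficiency at least $1-\eps$ has $d\ge\ln n/(288\eps)$.
\end{thm}

\begin{pf}
(a) Put $\eta=1-\eps$ and $r=(1+\eps)/(1-\eps)$, so that $\eta=2/(1+r)$.

For the upper bound, fix $s\in(1,r)$ and $\delta>0$ with
$2(1-2\delta)/(1+s)>\eta$. Use capacity $1$ and the grid
\[
 q_0=\delta/n,\qquad q_{k+1}=\min\{s^2q_k,\ q_k+\delta,\ 1\},
\]
which reaches $1$ after $\ln n/(2\ln s)+O(1)$ steps. For an optimal $\ux$, put
$y_i=\max\{q_0,(1-2\delta)x_i\}$. Then $\sum_iy_i+\Delta\le1$. By Lemma
\ref{lem:grid} with $\gamma=1$, the welfare is at least
$\frac2{1+s}\sum_iv_i(y_i)\ge\eta W$. Let $s\uparrow r$.

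For the lower bound, fix $s>r$ and apply Theorem \ref{thm:structure}. Put
$m_1=\lceil s/\eta\rceil$ and $m_{k+1}=\lceil s^2m_k\rceil$, so that
$m_k=O(s^{2k})$. The intervals $J_k=(1/(sm_k),s/m_k)$ are disjoint and lie in
$[0,\eta)$. For $a\notin J_k$,
\[
 \min\{m_ka,1\}\le\frac{1+m_ka}{1+s}.
\]
If $m_k$ agents missed $J_k$, we could give them the valuation on the left and
give the others the zero valuation. Then $W=m_k$, while every admissible
allocation would have welfare at most $2m_k/(1+s)<\eta m_k$. So fewer than
$m_k$ agents miss $J_k$. If $m_1+\dots+m_K\le n$, some agent therefore misses
none of $J_1,\dots,J_K$, and $d\ge K$. Thus $d\ge\ln n/(2\ln s)-O(1)$. Let
$s\downarrow r$.

(b) Put $t=\eps/2$, and use capacity $1$ and the grid
$q_k=\min\{((1+t)^k-1)/n,1\}$. It reaches $1$ in the stated number of steps,
and $q_{k+1}\le(1+t)q_k+t/n$. For an optimal $\ux$, round $\frac{1-t}{1+t}x_i$
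up to the grid. The result is at most $(1-t)x_i+t/n$, so the rounded allocation
is feasible. By \eqref{eqn:concave}, its welfare is at least
$\frac{1-t}{1+t}W\ge(1-\eps)W$.

(c) See \ref{app:universal}.\qed
\end{pf}

The mechanisms in (a) and (b) satisfy (VP). By Remark \ref{rmk:sink}, they can
be turned into universally truthful mechanisms that also satisfy (BB), at the
cost of a factor $1-1/n$ in efficiency.

\section{The cost of incentives}
\label{sec:cost}

Part of the loss found above is caused by the short messages, and part by the
incentive constraint. We now separate the two.

\subsection{Obedient agents}

\begin{thm}
\label{thm:obedient}
Let $n\ge2$ and $d\ge1$, and do not require (T). Some deterministic $d$-bid
mechanism has efficiency at least $\frac14n^{-1/(3d+1)}$. No $d$-bid mechanism,
with or without lotteries, has efficiency above $15\,n^{-1/(3d+1)}$.
\end{thm}

\begin{pf}
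See \ref{app:obedient}.\qed
\end{pf}

With scalar bids, then, deterministic truthfulness lowers the order of the best
efficiency from $n^{-1/4}$ to $n^{-1/3}$.

\subsection{Lotteries}

A concave function is described more economically by breakpoints adapted to it
than by its values on a fixed grid. Theorem \ref{thm:structure} shows that
deterministic truthful mechanisms cannot exploit this. Lotteries can. We offer
a fine grid, but deliver its finer points slightly less reliably. Each agent
then has use for only a few of the points, and can describe exactly all that
matters to her.

\begin{thm}
\label{thm:lottery}
(a) For all $n\ge2$ and $\eps\in(0,1)$, there is a $d$-bid mechanism with
lotteries, with $d=O(\eps^{-1/2}\log n+\eps^{-1})$, that is truthful in
expectation and has efficiency at least $1-\eps$. Its payments are nonnegative,
and (VP) holds in expectation.

(b) Let $0<\eps\le1/400$ and $n\ge1/\eps$. Every $d$-bid mechanism with
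lotteries that has efficiency at least $1-\eps$, truthful or not, has
$d\ge\ln n/(40\sqrt\eps)$.
\end{thm}

\begin{pf}
Part (b) is proved in \ref{app:lottery}. For (a), let $\delta$ be the largest
power of $1/4$ with $\delta\le\eps/4$, and put $h=\sqrt\delta$. Let
$B=\lceil\log_2(n/\delta)\rceil$ and $q_0=2^{-B}$.

{\em Tickets.} Divide $[q_0,1]$ into the blocks $[b,2b]$,
$b=2^{-B},\dots,2^{-1}$. The fine grid $G$ consists of the multiples of
$\delta b$ in each block $[b,2b]$. Put $s_b=\min\{hb,\delta\}$, a power of two
between $\delta b$ and $b$. A point of $G$ in this block has {\em level} $0$ if
it is a multiple of $s_b$, and level $j\ge1$ if it is an odd multiple of
$2^{-j}s_b$. The points of level $0$ include the ends of the blocks and are at
most $\delta$ apart. At most $B/h+1/\delta$ of them lie in $(q_0,1)$.

Put $\omega_j=1-\delta(1-2^{-j/2})$, and write $\omega(x)=\omega_j$ if $x$ has
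level $j$. A {\em ticket} for $x\in G$ delivers $x$ with probability
$\omega(x)$, and nothing otherwise. For $v\in\V$, let $\tilde v$ be the least
concave function on $[q_0,1]$ that is at least $\omega v$ on $G$. It is
piecewise linear. Its kinks lie in $G$, and $\tilde v=\omega v$ at each kink.
Since $\tilde v\le v$ and $\omega_0=1$, this equality also holds at every point
of level $0$.

{\em There are few kinks.} We may assume that $v\ne0$, so that $v(b)>0$ for
every block. Let $x$ be a point of level $j\ge1$ in $[b,2b]$. Put $t=2^{-j}s_b$
and
\[
 e(x)=v(x)-\tfrac12\bigl(v(x-t)+v(x+t)\bigr).
\]
The points $x\pm t$ have level at most $j-1$. If $x$ is a kink, then
\[
 \omega_jv(x)>\tfrac12\bigl(\tilde v(x-t)+\tilde v(x+t)\bigr)
 \ge\omega_{j-1}\bigl(v(x)-e(x)\bigr),
\]
and therefore
\[
 e(x)>(\omega_{j-1}-\omega_j)\,v(b)=(\sqrt2-1)\,\delta\,2^{-j/2}v(b).
\]
On the other hand, $2e(x)/t$ is the slope of the chord of $v$ over $[x-t,x]$
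minus that over $[x,x+t]$. Along the block these slopes are nonincreasing and
lie in $[0,v(b)/b]$. So the sum of $e(x)$ over the points of level $j$ in the
block is at most $t\,v(b)/(2b)\le2^{-j}h\,v(b)/2$. The block thus has at most
$2^{-j/2}/(2(\sqrt2-1)h)$ kinks of level $j$, and at most $3/h$ kinks of
positive level. In all, $\tilde v$ has at most $N=4B/h+1/\delta$ kinks.

{\em Bids.} Let $\nu(x)$ be the drop in the slope of $\tilde v$ at
$x\in G\cap(q_0,1)$. The agent bids $\tilde v(q_0)$, $\tilde v(1)$ and the
moments $\sum_x\nu(x)x^k$ for $k=0,\dots,2N-1$. The map $v\mapsto\tilde v$ is
$1$-Lipschitz, and the bids are linear in the values of $\tilde v$ on $G$. So
the bidding function is continuous. The difference of two such vectors $\nu$
has at most $2N$ nonzero entries. Since Vandermonde matrices with distinct
nodes are invertible, the moments determine $\nu$, and the bids determine
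$\tilde v$. The number of bids is $2N+2=O(\eps^{-1/2}\log n+\eps^{-1})$.

{\em Allocation and payments.} The planner maximizes $\sum_i\tilde v_i(y_i)$
over
\[
 Y=\Bigl\{\uy\in[q_0,1]^n:\sum_iy_i\le1-\delta\Bigr\}.
\]
Let $K_i$ consist of the kinks of $\tilde v_i$ and the points of level $0$. By
the transfers used in Lemma \ref{lem:grid}(a), there is a maximizer $\uy$ with
$y_i\in K_i$ for all agents but at most one. These agents get a ticket for
$y_i$. The remaining agent gets a random ticket for one of the two points of
$K_i$ next to $y_i$, chosen so that its mean is $y_i$. These points are at most
$\delta$ apart, so the allocation is always feasible. Agent $i$ pays
\[
 \max_{\uy'\in Y}\sum_{j\ne i}\tilde v_j(y'_j)-\sum_{j\ne i}\tilde v_j(y_j)\ge0.
\]

Whatever agent $i$ bids, she receives a ticket for a random $X\in G$ with
$\E X=y_i$. By Jensen's inequality her true expected value
$\E[\omega(X)v_i(X)]$ is at most $\tilde v_i(y_i)$, where $\tilde v_i$ comes
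from her true valuation. Equality holds if she bids truthfully. Her expected
utility is thus at most $\sum_j\tilde v_j(y_j)$ minus a term that she cannot
affect. Truthful bidding attains the maximum of this bound over $Y$, and that
maximum is nonnegative because $\tilde v_i\ge0$.

{\em Efficiency.} For an optimal $\ux$, round $(1-3\delta)x_i$ up to a point
$y_i\in G$. Then $y_i\le(1+\delta)(1-3\delta)x_i+\delta/n$, so $\uy\in Y$.
Moreover
$\tilde v_i(y_i)\ge(1-\delta)(1-3\delta)v_i(x_i)\ge(1-\eps)v_i(x_i)$.\qed
\end{pf}

The two bounds have the same order when $\eps\le1/400$ and
$\ln n\ge\eps^{-1/2}$. Remark \ref{rmk:sink} again gives (BB) at the cost of a
factor $1-1/n$.

\section{An application to networks}
\label{sec:network}

Let $A\subset[0,1]^n$ now be compact, convex and downward closed, and let it
contain the unit vectors $\bm e_i$. The last condition is a choice of units:
each agent's quantity is measured against the most that she could receive
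alone. We call $A$ a {\em network} if it is defined by finitely many link
constraints $\sum_{i\in S}a_i\le C_S$.

\begin{thm}
\label{thm:network}
Let $n\ge2$ and $d\ge1$. On every such $A$, some deterministic $d$-bid
mechanism satisfies (T), (VP) and (BB) and has efficiency at least
$\frac18n^{-1/(d+2)}$. On some network, every deterministic truthful $d$-bid
mechanism has efficiency at most $4(d+1)n^{-1/(d+2)}$.
\end{thm}

\begin{pf}
{\em Construction.} Put $R=n^{1/(d+2)}$. Let $\bm f$ maximize $\sum_i\ln f_i$
over $A$; this is the proportionally fair allocation of \citet{Kelly}. The
first order condition gives $\sum_ix_i/f_i\le n$ for all $\ux\in A$. Agent $n$
receives $1/4$ and all payments. Agent $i<n$ has her own grid, consisting of
$f_i/4$ and the points $(f_i+R^{-k})/4$, $k=1,\dots,d$. As in Section
\ref{subsec:grid}, run VCG among these agents over the grid allocations that
are feasible together with $a_n=1/4$.

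Let $\ux$ be optimal. We exhibit a good grid allocation by dividing the agents
$i<n$ into three classes.
\begin{itemize}
\item If $x_i\le Rf_i$, give $f_i/4$. This is at least $x_i/(4R)$.
\item If $x_i>Rf_i$ and $x_i\ge R^{-d}$, give $(f_i+R^{-k})/4$, where $k\ge1$
is least with $R^{-k}\le x_i$. This too is at least $x_i/(4R)$.
\item At most $n/R=R^{d+1}$ agents remain. Let $S$ consist of the
$\lfloor R^d\rfloor$ of them with the largest $v_i(x_i)$, or of all of them if
there are fewer. Give $(f_i+R^{-d})/4\ge x_i/4$ to the agents of $S$, and
$f_i/4$ to the rest. The set $S$ accounts for at least a fraction $1/(2R)$ of
$\sum v_i(x_i)$ over this class.
\end{itemize}
The allocation is dominated by $(\bm f+\ux+R^{-d}\bm1_S+\bm e_n)/4$, an average
of four points of $A$. By \eqref{eqn:concave}, its welfare is at least
$W/(8R)$.

{\em Impossibility.} Put $R=\lfloor n^{1/(d+2)}\rfloor$. It suffices to bound
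the efficiency by $(2d+2)/R$, and we may assume that $R\ge2$.

There are sets $T_1,\dots,T_d\subset\{1,\dots,d+2\}$ with $|T_k|=k+1$, none of
which contains another. This is clear for $d=1$. To pass from $d$ to $d+1$,
replace each set by its complement, add the element $d+3$ to each, and include
the set $\{1,\dots,d+2\}$.

Identify $N=R^{d+2}$ of the agents with $\{1,\dots,R\}^{d+2}$. Divide them into
{\em $k$-groups} of size $R^{k+1}$ according to their coordinates outside
$T_k$. For $j<k$, a $j$-group and a $k$-group share at most $R^j$ agents,
because $|T_j\cap T_k|\le j$. The network has three kinds of links. Each of the
$n$ agents has a private link of capacity $1$. The $N$ agents share a link of
capacity $R$. For each $k$, every set of $R^k$ agents inside one $k$-group
shares a link of capacity $1$.

Giving $R^{-j}$ to every member of one $j$-group is feasible. The common link
carries $R$, and each link of the third kind is used by at most $R^j$ members
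of the group.

Suppose that the efficiency is $\eta>2/R$, and apply Theorem
\ref{thm:structure}. Because of the common link, an admissible allocation gives
at most $2R^{-d-1}$ to at least half of the $N$ agents. Each of these has a
point of $Q_i$ in $[0,2R^{-d-1}]$, and so misses one of the intervals
$(2R^{-k-1},2R^{-k}]$, $k=1,\dots,d$. Hence, for some $k$, some $k$-group
contains a set $S$ of at least $R^{k+1}/(2d)$ agents who miss the $k$th
interval.

Give these agents the valuation $\min\{R^ka,1\}$, and the others the zero
valuation. Then $W=|S|$. In an admissible allocation, fewer than $R^k$ members
of $S$ receive more than $2R^{-k}$. The other members receive at most
$2R^{-k-1}$. Therefore $\eta\le R^k/|S|+2/R\le(2d+2)/R$.\qed
\end{pf}

For scalar bids, a single link is thus the worst network up to a constant
factor. For $d\ge2$ it is not. The network constructed above has very many
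links.

\section{Discussion}
\label{sec:discussion}

\subsection{Summary}

With scalar bids, the choice of equilibrium concept is decisive. Nash
equilibrium permits full efficiency. Deterministic mechanisms with continuous
dominant strategies guarantee only about $n^{-1/3}$ of the optimum, and need a
number of bids logarithmic in $n$ to guarantee a constant fraction. For every
fixed $d$, budget balance adds no further asymptotic loss. Truthfulness does
add to the loss caused by short messages. For small $\eps$ and large $n$,
lotteries remove this extra cost, up to a constant factor in the number of
bids.

\subsection{Linear rebates in place of a sink}

The mechanism of Theorem \ref{thm:fixed-d} singles out one agent. Choosing her
at random restores symmetry before the draw. For scalar bids, one can instead
use the deterministic and anonymous linear rebates favored by \citet{TVBS}.

Let all $n$ agents take part in the grid mechanism of Theorem
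\ref{thm:fixed-d}, with capacity $1$. The same proof gives efficiency
$(1-o(1))n^{-1/3}$. The mechanism is now a VCG auction of $k\sim n^{1/3}/2$
identical lots among agents with unit demand. For that auction, the linear
rebates of \citet{Moulin} and \citet{GC} preserve (T) and (VP), never cause a
deficit, and leave the planner at most the fraction
\[
 \binom{n-1}{k}\Big/\sum_{j=k}^{n-1}\binom{n-1}{j}
\]
of the pivotal payments. For our $k$ this fraction is $2^{-n+o(n)}$.

\subsection{Possible extensions}

For fixed $d$, we have not determined the best efficiency of mechanisms with
lotteries that are truthful in expectation. Its order lies between
$n^{-1/(2d+1)}$ and $n^{-1/(3d+1)}$. We also do not know whether the term
$\eps^{-1}$ in Theorem \ref{thm:lottery}(a) is needed when $n$ is small.

The structure theorem uses valuations of very different magnitudes, as a
worst-case ratio allows. An additive guarantee for bounded valuations, or an
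average under a prior, may need fewer bids. Finally, we have counted exact real
numbers sent in one round. Bids of limited precision and auctions with several
rounds are not covered by our bounds.

\appendix

\section{Proof of Theorem \ref{thm:fixed-eps}(c)}
\label{app:universal}

Put $h=48\eps<1/3$ and $K=1+\lfloor\ln n/\ln(1+3h)\rfloor\ge\ln n/(3h)$. For
$k=1,\dots,K$, let
\[
 q_k=\tfrac12(1+3h)^{1-k},\qquad I_k=[(1-h)q_k,(1+h)q_k],\qquad
 m_k=\lceil1/(4q_k)\rceil .
\]
Since $1/(2n)\le q_k\le1/2$, we have $m_k\le n-1$ and $1/4\le m_kq_k\le3/4$.
The intervals are disjoint, so we can fix $g>0$ with $u_{k+1}+3g\le l_k$ and
$u_1+2g\le3/4$. We choose $\lambda_k$ and $H_k$ for $k=1,\dots,K$ in turn. They
will not depend on which deterministic mechanism is drawn.

Take $\lambda_k$ as in \eqref{eqn:levels}. For a set $S$ of $m_k$ agents,
consider the profile in which the members of $S$ have the valuation
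\[
 a+2\min\{a,q_k\}=2a+q_k-|a-q_k|
\]
and the others have $2a$. Its optimal welfare is $2+m_kq_k\le3$, and an
allocation $\ua$ falls short of this by at least $\sum_{i\in S}|a_i-q_k|$. Let
$\uv^S$ be this profile multiplied by $\lambda_k/g$. All its valuations are
$(\lambda_k/g)$-steep, and the efficiency guarantee gives
\[
 \E\sum_{i\in S}|a_i(\uv^S)-q_k|\le3\eps .
\]

Choose $S$ uniformly and then $i\in S$ uniformly, independently of the
mechanism drawn. Thus $i$ is a uniformly random agent. Let $(x,p)$ be her
outcome at $\uv^S$. By Markov's inequality,
\[
 \Pr(x\notin I_k)\le\frac{3\eps}{m_kq_kh}\le\frac14 .
\]
Let $(y,P)$ be her outcome when her valuation is replaced by $La$. For $L$
large enough, efficiency gives $\E y\ge1-2\eps$, and so
$\Pr(y<3/4)\le8\eps\le1/8$. Finally, choose $H_k>0$ so large that
$\Pr(P-p+v_i^S(1)>H_k)\le1/8$.

By Lemma \ref{lem:steep}, with probability at least $1/2$ a uniformly random
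agent has a menu that binds at $I_k$. The expected number of indices $k$ at
which she has a binding menu is thus at least $K/2$. By Lemma \ref{lem:menus},
this number never exceeds $d$. Hence $d\ge K/2\ge\ln n/(288\eps)$.\qed

\section{Proof of Theorem \ref{thm:obedient}}
\label{app:obedient}

{\em Construction.} Put $R=n^{1/(3d+1)}$ and $q_k=R^{3k-1}/n$ for
$k=1,\dots,d$, so that $q_1=R^2/n$ and $q_d=R^{-2}$. Agent $i$ bids the values
$v_i(q_k)$. Let $w_i\in\V$ interpolate linearly between the origin and these
values, and be constant beyond $q_d$. Then $w_i\le v_i$. Let $L=W(\bm w)$,
attained at $\ua^*$. If $L=0$, all valuations vanish and any allocation will
do. Otherwise put
\[
 h_i=\max\{y\in[0,1]:w_i(y)\ge2Ly\}.
\]
We have $\sum_ih_i\le1$, since otherwise scaling $\bm h$ to total $1$ would
give $W(\bm w)\ge2L$. The planner allocates $a_i=a_i^*/2+h_i/4+1/(4n)$.

We claim that for every $x\in[0,1]$,
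\begin{equation}
\label{eqn:three}
 v_i(x)\le2RLx+Rv_i(h_i)+Rv_i(1/n).
\end{equation}
This is clear if $x\le R/n$ or $v_i(x)\le2RLx$. Otherwise let $q$ be the
largest of the points $q_k$ with $q\le Rx$. It exists, and $q\ge x/R^2$. Two
applications of \eqref{eqn:concave} give
\[
 w_i(x/R)\ge\min\Bigl\{\frac{x}{Rq},1\Bigr\}\min\Bigl\{\frac qx,1\Bigr\}v_i(x)
 \ge\frac{v_i(x)}{R^2}>\frac{2Lx}{R}.
\]
So $h_i\ge x/R$ and $v_i(x)\le Rv_i(h_i)$, which proves \eqref{eqn:three}. Sum
\eqref{eqn:three} at an optimal allocation, and use $L\le\sum_iv_i(a_i^*)$ and
concavity. The result is $W(\uv)\le4R\sum_iv_i(a_i)$.

{\em Impossibility.} Put $R=\lfloor(n/2)^{1/(3d+1)}\rfloor$. We show that the
efficiency is at most $6/R$, which is below $15n^{-1/(3d+1)}$. We may assume
that $R\ge2$. For $k=0,\dots,d$, let $q_k=R^{3(k-d)}$ and $m_k=R/q_k$. Then
$\sum_km_k\le2R^{3d+1}\le n$. Consider the valuations
\[
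 w_{\uz}(a)=\sum_{k=0}^dz_kR^{2k}\min\{a/q_k,1\},\qquad\uz\in[0,1]^{d+1}.
\]
By Lemma \ref{lem:antipodal}, each agent has an index $k$ and two valuations
with the same bid: a {\em high} one with $z_k=1$ and a {\em low} one with
$z_k=0$. For some $k$, at least $m_k$ agents have index $k$. Take $m_k$ of
them, and give all other agents the zero valuation.

Measure values in units of $R^{2k}$. Summing geometric series shows that the
low valuations are at most $2/R^2+2a/(Rq_k)$, and that the high ones are at
most $2/R^2+2a/q_k$. The high ones are at least $1$ at $a=q_k$.

The distribution of the allocation does not depend on which of the $m_k$ agents
are high. Let the $1/q_k$ of them with the smallest expected quantities be
high, and let the rest be low. The high agents receive at most $1/R$ in total,
in expectation. So the expected welfare is at most
\[
 \frac{2m_k}{R^2}+\frac2{Rq_k}+\frac2{Rq_k}=\frac6{Rq_k},
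\]
whereas $W\ge1/q_k$.\qed

\section{Proof of Theorem \ref{thm:lottery}(b)}
\label{app:lottery}

Put $t=5\sqrt\eps\le1/4$ and $x_k=e^{-4kt}$. For
$\uz=(z_0,\dots,z_d)\in[0,1]^{d+1}$, let $w_{\uz}$ vanish at $0$, have slope
$e^{(2d+1)t}$ on $[0,x_{d+1}]$, and have slope $e^{(2k+2z_k-1)t}$ on
$[x_{k+1},x_k]$ for $k=0,\dots,d$. The slope is nonincreasing and at most
$e^ta^{-1/2}$. So $w_{\uz}\in\V$ and $w_{\uz}(a)\le2e^t\sqrt a$.

As in \ref{app:obedient}, each of the agents $1,\dots,n-1$ has an index $k$ and
a high and a low valuation with the same bid. Put $m_k=\lfloor1/x_k\rfloor$. We
claim that fewer than $m_k$ of these agents have index $k$.

Suppose that a set $S$ of $m_k$ of them do. Give agent $n$ the valuation
$\pi a$, where $\pi=e^{2kt}=x_k^{-1/2}$, and give the other agents outside $S$
the zero valuation. Compare the profile in which all of $S$ is high with the
profile in which all of $S$ is low. The function $w(a)-\pi a$ is largest at
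$x_k$ if $w$ is high, and at $x_{k+1}$ if $w$ is low. Since $m_kx_k\le1$, in
both profiles
\[
 W=\pi+\sum_{i\in S}\max_a\,(w_i(a)-\pi a)\le\pi+2e^tm_k\sqrt{x_k}\le4\pi .
\]
An allocation $\ua$ falls short of $W$ by at least the sum over $S$ of the
amounts by which $w_i(a_i)-\pi a_i$ falls short of its maximum. This amount is
at least $\pi(e^t-1)(x_k-a_i)^+$ for a high valuation, and at least
$\pi(1-e^{-t})(a_i-x_{k+1})^+$ for a low one. For any $a_i$, the two add up to
at least
\[
 \pi x_k(1-e^{-t})(1-e^{-4t})\ge\pi x_kt^2 .
\]
The two profiles produce the same bids. Their expected shortfalls therefore add
up to at least $m_k\pi x_kt^2\ge\pi t^2/2=12.5\,\pi\eps$. The efficiency
guarantee allows at most $8\pi\eps$. This proves the claim.

It follows that $n\le\sum_{k=0}^dm_k\le e^{4(d+1)t}/(4t)$, that is,
\[
 d+1\ge\frac{\ln(20n\sqrt\eps)}{20\sqrt\eps}.
\]
Since $n\sqrt\eps\ge\sqrt n$ and $20\sqrt\eps\le1$, the right side is at least
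$1+\ln n/(40\sqrt\eps)$.\qed

\begin{thebibliography}{99}

\bibitem[Assadi et~al.(2020)]{AKSW}
Assadi, S., Khandeparkar, H., Saxena, R.~R., Weinberg, S.~M., 2020. Separating
the communication complexity of truthful and non-truthful combinatorial
auctions. In: Proc. 52nd ACM Symposium on Theory of Computing.

\bibitem[Blumrosen et~al.(2007)]{BNS}
Blumrosen, L., Nisan, N., Segal, I., 2007. Auctions with severely bounded
communication. Journal of Artificial Intelligence Research 28, 233--266.

\bibitem[Clarke(1971)]{Clarke}
Clarke, E., 1971. Multipart pricing of public goods. Public Choice 11, 17--33.

\bibitem[DeVore et~al.(1989)]{DHM}
DeVore, R.~A., Howard, R., Micchelli, C., 1989. Optimal nonlinear
approximation. Manuscripta Mathematica 63, 469--478.

\bibitem[Dobzinski and Dughmi(2013)]{DD}
Dobzinski, S., Dughmi, S., 2013. On the power of randomization in algorithmic
mechanism design. SIAM Journal on Computing 42, 2287--2304.

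\bibitem[Dobzinski and Nisan(2010)]{DN}
Dobzinski, S., Nisan, N., 2010. Mechanisms for multi-unit auctions. Journal of
Artificial Intelligence Research 37, 85--98.

\bibitem[Dobzinski et~al.(2022)]{DRV}
Dobzinski, S., Ron, S., Vondr\'ak, J., 2022. On the hardness of dominant
strategy mechanism design. In: Proc. 54th ACM Symposium on Theory of Computing.
arXiv:2206.00334.

\bibitem[Faltings(2005)]{Faltings}
Faltings, B., 2005. A budget-balanced, incentive-compatible scheme for social
choice. In: Agent-Mediated Electronic Commerce VI. Springer, pp. 30--43.

\bibitem[Green and Laffont(1979)]{GL79}
Green, J., Laffont, J.-J., 1979. Incentives in Public Decision-Making.
North-Holland.

\bibitem[Green and Laffont(1987)]{GL87}
Green, J., Laffont, J.-J., 1987. Limited communication and incentive
compatibility. In: Information, Incentives, and Economic Mechanisms: Essays in
Honor of Leonid Hurwicz. University of Minnesota Press.

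\bibitem[Groves(1973)]{Groves}
Groves, T., 1973. Incentives in teams. Econometrica 41, 617--631.

\bibitem[Guo and Conitzer(2009)]{GC}
Guo, M., Conitzer, V., 2009. Worst-case optimal redistribution of VCG payments
in multi-unit auctions. Games and Economic Behavior 67, 69--98.

\bibitem[Holzman et~al.(2004)]{Holzman}
Holzman, R., Kfir-Dahav, N., Monderer, D., Tennenholtz, M., 2004. Bundling
equilibrium in combinatorial auctions. Games and Economic Behavior 47,
104--123.

\bibitem[Johari and Tsitsiklis(2004)]{JT04}
Johari, R., Tsitsiklis, J.~N., 2004. Efficiency loss in a network resource
allocation game. Mathematics of Operations Research 29, 407--435.

\bibitem[Johari and Tsitsiklis(2009)]{JT09}
Johari, R., Tsitsiklis, J.~N., 2009. Efficiency of scalar-parameterized
mechanisms. Operations Research 57, 823--839.

\bibitem[Kelly(1997)]{Kelly}
Kelly, F., 1997. Charging and rate control for elastic traffic. European
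Transactions on Telecommunications 8, 33--37.

\bibitem[Moulin(2009)]{Moulin}
Moulin, H., 2009. Almost budget-balanced VCG mechanisms to assign multiple
objects. Journal of Economic Theory 144, 96--119.

\bibitem[Mount and Reiter(1974)]{MountReiter}
Mount, K., Reiter, S., 1974. The informational size of message spaces. Journal
of Economic Theory 8, 161--192.

\bibitem[Nisan and Segal(2006)]{NisanSegal}
Nisan, N., Segal, I., 2006. The communication requirements of efficient
allocations and supporting prices. Journal of Economic Theory 129, 192--224.

\bibitem[Reichelstein(1984)]{Reichelstein}
Reichelstein, S., 1984. Incentive compatibility and informational requirements.
Journal of Economic Theory 34, 32--51.

\bibitem[Reichelstein and Reiter(1988)]{RR}
Reichelstein, S., Reiter, S., 1988. Game forms with minimal message spaces.
Econometrica 56, 661--692.

\bibitem[Thirumulanathan et~al.(2017)]{TVBS}
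Thirumulanathan, D., Vinay, H., Bhashyam, S., Sundaresan, R., 2017. Almost
budget balanced mechanisms with scalar bids for allocation of a divisible good.
European Journal of Operational Research 262, 1196--1207. arXiv:1610.06734.

\bibitem[Vickrey(1961)]{Vickrey}
Vickrey, W., 1961. Counterspeculation, auctions, and competitive sealed
tenders. Journal of Finance 16, 8--37.

\bibitem[Yang and Hajek(2007)]{YangHajek}
Yang, S., Hajek, B., 2007. VCG-Kelly mechanisms for allocation of divisible
goods: Adapting VCG mechanisms to one-dimensional signals. IEEE Journal on
Selected Areas in Communications 25, 1237--1243.

\end{thebibliography}

\end{document}
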